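# Well-Posedness of Learned Mesh Motion Equations without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid PDE-NN approach to mesh motion, a boundary displacement is extended by solving the system $-\operatorname{div}(\alpha(|\nabla u|^2)\nabla u)=0$ with a learned coefficient $\alpha$. Haubner, Hellan, Zeinhofer and Kuchta proved unique solvability for nondecreasing $\alpha$ with energy of $p$-growth, $p\ge2$. We determine all positive continuous coefficients for which this system is well-posed on every Lipschitz domain. The flux $\phi(t)=t\alpha(t^2)$, assumed to vanish at $0$, must be strictly increasing and satisfy $\int_0^\infty(\sup\phi-\phi)\,dt=\infty$. For bounded fluxes, this criterion was known for scalar equations on regular domains. Our proof uses no comparison principle. It also applies to nonsmooth, anisotropic and position dependent energies, to the symmetric gradient, and to boundary data of bounded variation. A counterexample shows that the natural anisotropic form of the criterion, the absence of asymptotes, does not by itself give existence for systems.

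## 1 Introduction

Neural networks can replace those parts of a numerical method that are otherwise chosen by experience. Mesh motion in fluid-structure interaction is one example [14, 15]. There, a displacement $g$ of the boundary of a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, has to be extended to a field $u:\Omega\to\mathbb R^N$. The application has $N=d$, and the fluid domain is typically nonconvex with re-entrant corners. We allow any $N\ge1$.

Haubner, Hellan, Zeinhofer and Kuchta [14] define the extension by
$$
-\operatorname{div}\big(\alpha(|\nabla u|^2)\nabla u\big)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{1}
$$
where $|\cdot|$ is the Frobenius norm and $\alpha=2\Lambda'$ is given by a network. Their existence and uniqueness result [14, Lemma 3] assumes that $\Lambda$ is convex and strictly increasing, with growth of order $s^{p/2}$, $p\ge2$. In particular, the flux
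$$
\phi(t):=t\,\alpha(t^2)
$$
is strictly increasing and unbounded. Such fluxes belong to the classical theory of monotone problems in Orlicz spaces, see [13].

The difficult case is that of a bounded flux. The energy then grows linearly, and minimizing sequences can develop jumps or lose their boundary values. For $N=1$, Cellina and Staicu [7] and Beck, Bulíček and Maringová [4] characterized solvability, continuing work of Bernstein and Serrin [19]. Under a regularity condition on $\phi'$, it is shown in [4] that Lipschitz solutions exist for all $C^{1,1}$ data on all $C^1$ domains with an exterior ball condition exactly when $\int^\infty t\phi'(t)\,dt=\infty$. Equivalently,
$$
\int_0^\infty(\phi_\infty-\phi(t))\,dt=\infty,\qquad \phi_\infty:=\sup\phi. \tag{2}
$$
The proof uses barriers and the scalar comparison principle. See [6] for recent scalar results.

For systems, Meyer [16] proved that data of bounded variation are attained on uniformly convex $C^2$ parts of the boundary, for a class of integrands modeled on the area. Interior $W^{1,1}$-regularity of relaxed minimizers is known under two-sided bounds on the Hessian of the integrand [5, 10], and the range of ellipticity exponents in [10] is sharp [12]. These interior results do not give the boundary condition.

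In this work we prove that the system (1) is well-posed on all Lipschitz domains if and only if $\phi$ is strictly increasing and satisfies (2), see Theorem 9. Condition (2) is understood to hold if $\phi_\infty=\infty$, so the theorem contains [14, Lemma 3]. Its new part is the existence of solutions for bounded fluxes.

We derive this from Theorem 8, an existence result for general convex energies of linear growth. The proof combines convex duality [9] with translations in a cone of directions, which Savaré [18] used to study regularity on Lipschitz domains. We show that a singular part of the limit of a minimizing sequence, inside $\Omega$ or on $\partial\Omega$, would force the gradient to be non-integrable.

Section 2 contains the existence result. Section 3 treats the choice of $\alpha$ and of the network. The counterexample is given in Appendix A.

## 2 Extension Operators with Bounded Flux

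### 2.1 Choice of the energy

We treat two operators $\mathcal D$ at the same time.

- For $\mathcal D=\nabla$, let $X=\mathbb R^{N\times d}$, and let $\mathcal C$ be the set of unit matrices of the form $a\otimes b$.
- For $\mathcal Du=\frac12(\nabla u+\nabla u^\top)$ and $N=d$, let $X$ be the symmetric matrices, and let $\mathcal C$ be the set of unit matrices of the form $a\otimes b+b\otimes a$. This case covers elastic extension operators.

In both cases $\mathcal C$ is compact. Let $F:\bar\Omega\times X\to\mathbb R$ be convex in its second argument. We assume that, after adding a constant to $F$,
$$
L^{-1}|z|\le F(\xi,z)\le L(1+|z|),\qquad |F(\xi,z)-F(\xi',z)|\le L|\xi-\xi'|(1+|z|). \tag{3}
$$
Then $F(\xi,\cdot)$ is $L$-Lipschitz. We write $F^\infty(\xi,z)=\lim_{t\to\infty}F(\xi,tz)/t$, and $F^*$ and $\partial F$ for the conjugate and the subdifferential in $z$. The analogue of $\phi_\infty-\phi(t)$ is
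$$
\delta(t):=\inf\{F^\infty(\xi,e)-\tau:e\ \mid\ \xi\in\bar\Omega,\ e\in\mathcal C,\ |z|\le t,\ \tau\in\partial F(\xi,z)\}.
$$
This function is nonincreasing, with values in $[0,2L]$. We work with either of the following conditions.

**(A)** $\int_0^\infty\delta(t)\,dt=\infty$.

**(B)** $\mathcal D=\nabla$, the integrand $F=F(z)$ is $C^2$ with $|D^2F(z)|\le L/(1+|z|)$, and $F$ has no asymptote in any direction $e\in\mathcal C$, that is,
$$
F(te)-tF^\infty(e)\to-\infty\quad\text{as }t\to\infty. \tag{4}
$$

Condition (A) requires no smoothness, and (B) requires no lower bound on the Hessian.

For $g\in W^{1,1}(\Omega)^N$, let $W$ be the set of all $u\in L^1(\Omega)^N$ such that the extension $w$ of $u-g$ by zero satisfies $\mathcal Dw\in L^1(\mathbb R^d;X)$. This set depends only on the trace of $g$. For $\mathcal D=\nabla$ it equals $g+W^{1,1}_0(\Omega)^N$. We consider
$$
m:=\inf_{u\in W}E(u),\qquad E(u):=\int_\Omega F(\xi,\mathcal Du)\,d\xi .
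$$
We write $g\in BV(\partial\Omega)^N$ if the trace has bounded variation in Lipschitz graph charts of $\partial\Omega$. This includes all Lipschitz data.

We use the following known results.

**Lemma 1.**

(i) (See [11].) Every $f\in L^1(\partial\Omega)$ is the trace of a function whose $W^{1,1}(\Omega)$-norm is at most $C\|f\|_{L^1(\partial\Omega)}$.

(ii) (See [3, 20].) A sequence in $C_c^\infty(\Omega)^N$ with $\|\mathcal D\eta_j\|_{L^1}$ bounded is precompact in $L^1$.

(iii) (See [3, Lemma 3.76], [2] and [1, 8].) Let $u\in L^1(\mathbb R^d)^N$, and let $\mathcal Du$ be a finite measure with singular part $\mu$. Then $|\mu|$ vanishes on $\mathcal H^{d-1}$-null sets, and $d\mu/d|\mu|\in\mathcal C$ holds $|\mu|$-a.e.

(iv) (Reshetnyak, see [3, Thm. 2.38].) Let $U$ be open and bounded. Let $f:U\times X\to[0,\infty)$ be convex in $z$ and satisfy the two upper bounds in (3) with some constant. If $z_j\,dy$ converges weakly* to $z\,dy+\mu$ in $U$, with $\mu$ singular, then
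$$
\int_U f(y,z)\,dy+\int_U f^\infty\Big(y,\frac{d\mu}{d|\mu|}\Big)\,d|\mu|\le\liminf_j\int_U f(y,z_j)\,dy .
$$

(v) (See [17].) If a positive measure satisfies $\nu(B_r(y))\le Mr^{d-1}$ for all balls, then $\int|f|\,d\nu\le C_dM\|\nabla f\|_{L^1}$ for all $f\in C_c^\infty(\mathbb R^d)$.

The next lemma is also standard, cf. [13].

**Lemma 2.** Let $w\in L^1(\mathbb R^d)^N$ vanish outside $\Omega$, with $\mathcal Dw\in L^1$. Then there are $w_n\in C_c^\infty(\Omega)^N$ with $\mathcal Dw_n\to\mathcal Dw$ in $L^1$.

Suppose in addition that $\mathcal D=\nabla$ and $\Phi(\lambda|\nabla w|)\in L^1$ for some $\lambda>0$, where $\Phi$ is convex and increasing with $\Phi(0)=0$. Then $\Phi(\lambda'|\nabla w_n|)$ is equi-integrable for some $\lambda'>0$.

*Proof.* Take a partition of unity $\chi_1,\dots,\chi_I$ on $\bar\Omega$ subordinate to the boundary charts and to $\Omega$. Shift each $\chi_iw$ into $\Omega$ and mollify at a much smaller scale. This gives $w_n=\sum_ik_{i,n}*(\chi_iw)$, with smooth probability densities $k_{i,n}$ whose supports shrink to $0$. The first claim follows.

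Integration along lines and Jensen's inequality give $\Phi(\lambda|w|/\operatorname{diam}\Omega)\in L^1$. Hence $f_i:=\Phi(I\lambda'|\nabla(\chi_iw)|)\in L^1$ for small $\lambda'$. By Jensen's inequality, $\Phi(\lambda'|\nabla w_n|)\le\sum_ik_{i,n}*f_i$, and the right-hand side converges in $L^1$. ∎

**Lemma 3.** Let $S_r:=\{\xi\notin\Omega:\operatorname{dist}(\xi,\Omega)\le r\}$. Every $g\in BV(\partial\Omega)^N$ is the trace of a function $g\in W^{1,1}(\mathbb R^d)^N$ with
$$
\int_{S_r}(1+|\nabla g|)\,d\xi\le Cr\qquad(0<r<1). \tag{5}
$$

*Proof.* By a partition of unity, we may assume that $g$ is supported in one chart, where $\Omega=\{\xi_d<\gamma(\xi')\}$. Let $g_0(\xi')=g(\xi',\gamma(\xi'))$ and set
$$
g(\xi',\gamma(\xi')+t)=\chi(t)\,(g_0*k_{|t|})(\xi').
$$
Here $k_{|t|}$ is a standard mollifier on $\mathbb R^{d-1}$, and $\chi$ is a cutoff with small support and $\chi(0)=1$. For every $t\ne0$, the derivatives of $g_0*k_{|t|}$ in $\xi'$ and $t$ have $L^1(\mathbb R^{d-1})$-norm at most $C|Dg_0|(\mathbb R^{d-1})$. On the support of $g$ we have $|t|\le C\operatorname{dist}(\xi,\partial\Omega)$. Together with $|S_r|\le Cr$, this gives (5). ∎

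### 2.2 Translations of minimizing sequences

From now until the end of section 2, $F$ satisfies (3) and $g$ is as in Lemma 3. By Lemma 2, there is a minimizing sequence $u_j\in g+C_c^\infty(\Omega)^N$. We regard $u_j$ as a function on $\mathbb R^d$, equal to $g$ outside $\Omega$.

By (3) and Lemma 1(ii), we may assume that $u_j\to u$ in $L^1(\mathbb R^d)$ and that $\mathcal Du_j\to\mathcal Du$ weakly* as measures. Let $\mu$ be the singular part of $\mathcal Du$. It is concentrated on $\bar\Omega$, and $u\in W$ if $\mu=0$. Constants $C$ below do not depend on $j$, $h$ or $r$.

**Lemma 4.** There is $\sigma\in L^\infty(\Omega;X)$ such that the nonnegative function
$$
G(\xi,z):=F(\xi,z)+F^*(\xi,\sigma(\xi))-\sigma(\xi):z
$$
satisfies
$$
\int_\Omega G(\xi,\mathcal Dv)\,d\xi\le E(v)-m+C\|v-g\|_{L^1(\partial\Omega)}\qquad\text{for all }v\in W^{1,1}(\Omega)^N. \tag{6}
$$

*Proof.* The function
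$$
p(w)=\inf_{\eta\in C_c^\infty(\Omega)^N}\int_\Omega F(\xi,\mathcal Dg+\mathcal D\eta+w)\,d\xi
$$
is convex and Lipschitz on $L^1(\Omega;X)$, and $p(0)=m$. Let $\sigma$ be a subgradient at $0$. Since $p(\pm\mathcal D\eta)=p(0)$, we have $\int\sigma:\mathcal D\eta=0$ for all test functions $\eta$. Moreover,
$$
\int_\Omega\big(\sigma:z-F(\xi,z)\big)\le\int_\Omega\sigma:\mathcal Dg-m\qquad\text{for all }z\in L^1(\Omega;X).
$$
Let $z(\xi)$ maximize the integrand among the first $n$ points of a dense sequence in $X$. Monotone convergence gives $\int F^*(\xi,\sigma)\le\int\sigma:\mathcal Dg-m$. Hence
$$
\int_\Omega G(\xi,\mathcal Dv)\le E(v)-m+\int_\Omega\sigma:\mathcal D(g-v).
$$
The last integral depends only on the trace of $g-v$, so Lemma 1(i) yields (6). ∎

In particular, $H:=G(\cdot,0)$ belongs to $L^1(\Omega)$. Thus $F^*(\xi,\sigma)$ is finite a.e., $|\sigma|\le L$, and $G(\xi,\cdot)$ is $2L$-Lipschitz. We set
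$$
b(\xi):=\min_{e\in\mathcal C}\big(F^\infty(\xi,e)-\sigma(\xi):e\big)\ge0 .
$$

**Lemma 5.** For every $\xi_0\in\bar\Omega$ there are a ball $B_R=B_R(\xi_0)$ and a nonempty open cone $\Gamma$ with the following property. For all small $h\in\Gamma$, we have $(\bar\Omega\cap B_R)-h\subset\Omega$ and
$$
\int_{\Omega\cap B_{2R}}G\big(\xi,\mathcal Du_j(\xi+h)\big)\,d\xi\le E(u_j)-m+C|h|. \tag{7}
$$

*Proof.* If $\xi_0\in\Omega$, take $B_{5R}\subset\Omega$ and any $\Gamma$. Otherwise choose $R$ and coordinates such that $\Omega=\{\xi_d<\gamma(\xi')\}$ in $B_{5R}$, and take
$$
\Gamma=\{h:\ h_d>(1+2\operatorname{Lip}\gamma)|h'|\}.
$$
The inclusion is then clear.

Let $\zeta\in C_c^\infty(B_{4R};[0,1])$ equal $1$ on $B_{2R}$. For small $h$, the map $\Psi=\mathrm{id}+\zeta h$ is a diffeomorphism of $\mathbb R^d$. Set $v=u_j\circ\Psi$ if $\mathcal D=\nabla$. For the symmetric gradient, set $v=\nabla\Psi^\top(u_j\circ\Psi)$, so that
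$$
\mathcal Dv=\nabla\Psi^\top\big((\mathcal Du_j)\circ\Psi\big)\nabla\Psi+\big(h\cdot u_j\circ\Psi\big)D^2\zeta .
$$
In both cases $v=u_j(\cdot+h)$ on $B_{2R}$, and $\|\mathcal Dv-(\mathcal Du_j)\circ\Psi\|_{L^1}\le C|h|$.

We substitute $y=\Psi(\xi)$. The Jacobian is $1+O(|h|)$, and $\Psi(\Omega)\subset\Omega\cup S_{|h|}$. By (3) and (5),
$$
E(v)\le E(u_j)+C|h|+C\int_{S_{|h|}}(1+|\nabla g|)\le E(u_j)+C|h| .
$$

It remains to estimate the trace when $\xi_0\in\partial\Omega$. Since $\Psi(\partial\Omega)\cap\Omega=\emptyset$, the functions $u_j\circ\Psi$ and $g\circ\Psi$ have the same trace. The map $\Psi$ preserves lines in direction $h$, and $g$ is absolutely continuous on almost all of them. These lines are transversal to $\partial\Omega\cap B_{4R}$, uniformly in $h\in\Gamma$. Therefore
$$
\int_{\partial\Omega}|g\circ\Psi-g|\le\int_{\partial\Omega\cap B_{4R}}\int_0^{|h|}\Big|\nabla g\Big(\xi+t\frac h{|h|}\Big)\Big|\,dt\,d\mathcal H^{d-1}\le C\int_{S_{|h|}}|\nabla g|\le C|h| .
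$$
As $|\nabla\Psi-I|\le C|h|$, we get $\|v-g\|_{L^1(\partial\Omega)}\le C|h|$ in both cases. Now (6) and $G\ge0$ give (7). ∎

**Lemma 6.** If $\mu\ne0$, there are probability densities $\nu_r$ on $\Omega$, $0<r<r_0$, with
$$
\nu_r\le\frac Cr,\qquad\int_\Omega b\,\nu_r\,d\xi\le Cr. \tag{8}
$$

*Proof.* If $|\mu|(\partial\Omega)>0$, let $\mu'$ be the restriction of $|\mu|$ to $\partial\Omega$ and choose $\xi_0\in\operatorname{supp}\mu'$. Otherwise let $\mu'=|\mu|$ and choose $\xi_0\in\Omega\cap\operatorname{supp}\mu'$. Take $B_R$ and $\Gamma$ from Lemma 5.

The points $y$ with $\limsup_{r\to0}r^{1-d}|\mu|(B_r(y))=\infty$ form an $\mathcal H^{d-1}$-null set [3, Thm. 2.56]. By Lemma 1(iii), this set is $|\mu|$-null. Hence there is a Borel set $Y\subset\bar\Omega\cap B_R$ with $\mu'(Y)>0$ on which $\sup_{r>0}r^{1-d}|\mu|(B_r(y))$ is bounded. Let $\nu$ be the restriction of $\mu'$ to $Y$, normalized to mass one. A ball that meets $Y$ lies in a ball of twice the radius centered in $Y$, so
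$$
\nu(B_r(\xi))\le Cr^{d-1}\qquad\text{for all }\xi\in\mathbb R^d,\ r>0. \tag{9}
$$

Let $k$ be a smooth probability density with compact support in $\Gamma\cap B_1(0)$. Put $k_r=r^{-d}k(\cdot/r)$ and
$$
\nu_r(\xi):=\int k_r(y-\xi)\,d\nu(y).
$$
By the inclusion in Lemma 5, this is a probability density on $\Omega$ for small $r$. By (9), $\nu_r\le C/r$.

Define $G_r(y,z)=\int_\Omega G(\xi,z)k_r(y-\xi)\,d\xi$. Averaging (7) with the weight $k_r(h)$ gives
$$
\int_{B_R}G_r(y,\mathcal Du_j(y))\,dy\le E(u_j)-m+Cr .
$$
Since $0\le G(\xi,z)\le H(\xi)+2L|z|$, the function $G_r$ satisfies the assumptions of Lemma 1(iv) for each fixed $r$. For $e\in\mathcal C$, dominated convergence gives
$$
G_r^\infty(y,e)=\int_\Omega\big(F^\infty(\xi,e)-\sigma:e\big)k_r(y-\xi)\,d\xi\ge\int_\Omega b(\xi)k_r(y-\xi)\,d\xi .
$$
Letting $j\to\infty$ and using Lemma 1(iii) and (iv), we obtain
$$
\int_{B_R}\int_\Omega b(\xi)k_r(y-\xi)\,d\xi\,d|\mu|(y)\le Cr .
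$$
Since $\nu\le C|\mu|$, this proves (8). ∎

**Lemma 7.** Under (B), the densities constructed in Lemma 6 also satisfy $\int_\Omega H\nu_r\,d\xi\le C$ for small $r$.

*Proof.* Suppose first that $\xi_0\in\partial\Omega$, so that $\nu$ is concentrated on $\partial\Omega$. Let $h=(2+\operatorname{Lip}\gamma)re_d\in\Gamma$. If $\nu_r(\xi)>0$, then $\xi\in\Omega\cap B_{2R}$ and $\xi+h\in S_{|h|}$. On $S_{|h|}$ we have $u_j=g$, so
$$
H(\xi)\le G\big(\xi,\nabla u_j(\xi+h)\big)+2L|\nabla g(\xi+h)| .
$$
Using (5) and (7) and letting $j\to\infty$, we find $\int_{\{\nu_r>0\}}H\le Cr$. The claim follows from $\nu_r\le C/r$.

Now let $\xi_0\in\Omega$. We show that $H\in BV_{\rm loc}(B_{3R/2})$. For small $h\in\mathbb R^d$ and $\zeta$ as in Lemma 5, the functions $v_\pm=u_j\circ(\mathrm{id}\mp\zeta h)^{-1}$ belong to $W$, and
$$
E(v_\pm)=\int_\Omega F\big(\nabla u_j(I\mp h\otimes\nabla\zeta)^{-1}\big)(1\mp h\cdot\nabla\zeta)\,d\xi .
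$$
By (B), the second derivatives of the integrand in $h$ are bounded by $C(1+|\nabla u_j|)$. Hence $E(v_+)+E(v_-)\le2E(u_j)+C|h|^2$. Since $E(v_-)\ge m$, applying (6) to $v_+$ gives
$$
\limsup_j\int_{B_{3R/2}}G\big(\xi,\nabla u_j(\xi+h)\big)\,d\xi\le C|h|^2. \tag{10}
$$

The function $l(z)=G(\xi',z)-G(\xi,z)$ is affine, with $l(0)=H(\xi')-H(\xi)$. For $0<\vartheta<\frac12$ we therefore have
$$
\begin{aligned}
\vartheta\,l(0)&=l((1-\vartheta)z)-(1-\vartheta)l(z)\\
&\le G(\xi',(1-\vartheta)z)+G(\xi',(1+\vartheta)z)+G(\xi,z)\\
&\le2G(\xi',z)+C\vartheta^2|z|+G(\xi,z).
\end{aligned}
$$
The first inequality uses $G\ge0$, and the second uses the bound on $D^2F$. Take $\xi'=\xi+h$, $z=\nabla u_j(\xi+h)$ and $\vartheta=|h|$. By (6) and (10),
$$
\int_{B_{3R/2}}\big(H(\xi+h)-H(\xi)\big)_+\,d\xi\le C|h| .
$$
Applying this to $h$ and $-h$ shows that $H\in BV_{\rm loc}(B_{3R/2})$.

Let $\chi\in C_c^\infty(B_{3R/2})$ equal $1$ near $\bar B_R$. For small $r$, (9) and Lemma 1(v) give
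$$
\int H\nu_r\,d\xi=\int k_r*(\chi H)\,d\nu\le C\,|D(\chi H)|(\mathbb R^d).\qquad∎
$$

### 2.3 Existence of minimizers

**Theorem 8.** Let $\Omega$ be a bounded Lipschitz domain. Let $F$ be convex in $z$ and satisfy (3), and assume (A) or (B). Then, for every $g\in BV(\partial\Omega)^N$, the functional $E$ has a minimizer in $W$. The minimizer is unique if $F$ is strictly convex in $z$.

*Proof.* Suppose that $\mu\ne0$, and take $\nu_r$ from Lemma 6.

Assume (A). By (6), after passing to a subsequence, $G(\xi,\mathcal Du_j(\xi))\to0$ a.e. By Fatou's lemma,
$$
V:=\liminf_j|\mathcal Du_j|\in L^1(\Omega).
$$
For a.e. $\xi$, the sequence $\mathcal Du_j(\xi)$ has a cluster point $z$ with $|z|=V(\xi)$. It satisfies $G(\xi,z)=0$, that is, $\sigma(\xi)\in\partial F(\xi,z)$. Hence $b\ge\delta(t)$ a.e. on $\{V\le t\}$. If $\delta(t)>0$, then (8) gives
$$
1=\int_{\{V\le t\}}\nu_r+\int_{\{V>t\}}\nu_r\le\frac{Cr}{\delta(t)}+\frac Cr\,|\{V>t\}| .
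$$
Choose $r=c\,\delta(t)$, with $0<c<\min\{1/(2C),\,r_0/(2L)\}$ fixed. We obtain
$$
|\{V>t\}|\ge\frac c{2C}\,\delta(t)\qquad\text{for all }t>0 .
$$
Integrating in $t$ gives $\int_\Omega V=\infty$, a contradiction.

Assume (B). By Lemma 7, there is $M$ such that $\int_{\{F^*(\sigma)\le M\}}\nu_r\ge\frac12$ for all small $r$. If $F^*(\tau)\le M$ and $e\in\mathcal C$, then $F(te)\ge t\,\tau:e-M$, so (4) forces $\tau:e<F^\infty(e)$. The sets $\{F^*\le M\}$ and $\mathcal C$ are compact. Hence $b\ge c>0$ on $\{F^*(\sigma)\le M\}$. Now (8) gives $c/2\le Cr$ for all small $r$, a contradiction.

Thus $\mu=0$ and $u\in W$. By Lemma 1(iv), $E(u)\le m$. If $F$ is strictly convex, the difference $w$ of two minimizers, extended by zero, satisfies $\mathcal Dw=0$ on $\mathbb R^d$. It has compact support and therefore vanishes. ∎

**Remark 1.** If $F$ is $C^2$ in $z$, then
$$
F^\infty(\xi,e)-D_zF(\xi,z):e=\int_0^\infty D_z^2F(\xi,z+te)[e,e]\,dt .
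$$
So (A) holds whenever $D_z^2F(\xi,z)[e,e]\ge c(1+|z|)^{-2}$ for all $e\in\mathcal C$. By section 3.1, the exponent $2$ cannot be increased, even for radial integrands and smooth data.

## 3 Hybrid PDE-NN Approach

### 3.1 Choice of $\alpha$

Let $\alpha:(0,\infty)\to(0,\infty)$ be continuous, with $\phi(t)=t\alpha(t^2)\to0$ as $t\to0$. Set
$$
\Phi(t)=\int_0^t\phi,\qquad A(z)=\alpha(|z|^2)z,\qquad A(0)=0 .
$$
In the notation of [14], $\Phi(t)=\Lambda(t^2)-\Lambda(0)$. In this subsection $\mathcal D=\nabla$ and $E(u)=\int_\Omega\Phi(|\nabla u|)$.

A *weak solution* of (1) is a function $u\in W$ such that $A(\nabla u):\nabla u\in L^1(\Omega)$ and
$$
\int_\Omega A(\nabla u):\nabla\eta\,d\xi=0\qquad\text{for all }\eta\in C_c^\infty(\Omega)^N. \tag{11}
$$
We call (1) *well-posed* if the following two properties hold on every bounded Lipschitz domain.

- For every Lipschitz function $g$ there is exactly one weak solution.
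- If $g_n\to g$ uniformly, with bounded Lipschitz constants, then the solutions converge in $W^{1,1}$ to the solution for $g$.

**Theorem 9.** Let $d\ge2$ and $N\ge1$. Problem (1) is well-posed if and only if
$$
\phi\text{ is strictly increasing}\qquad\text{and}\qquad\int_0^\infty(\phi_\infty-\phi(t))\,dt=\infty. \tag{12}
$$
Moreover, assume (12) and let $g\in W^{1,1}(\Omega)^N$ satisfy $\Phi(2|\nabla g|)\in L^1(\Omega)$. If $\phi_\infty<\infty$, assume also that $g\in BV(\partial\Omega)^N$. Then (1) has exactly one weak solution, and it is the unique minimizer of $E$ in $W$.

*Proof.* **Step 1: weak solutions and minimizers.** Let $\phi$ be strictly increasing and $\Phi(2|\nabla g|)\in L^1$. For $u\in W$ write $\sigma=A(\nabla u)$. Then $\sigma:\nabla u=\Phi(|\nabla u|)+\Phi^*(|\sigma|)$, and Young's inequality gives
$$
2\,\sigma:(\nabla u-\nabla g)\ge\sigma:\nabla u-\Phi(2|\nabla g|). \tag{13}
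$$

Let $u$ be a minimizer, and let $v=g+\eta$ with $\eta\in C_c^\infty(\Omega)^N$. By convexity, $E(v)<\infty$. For $0<t\le1$, the quotients
$$
t^{-1}\big(\Phi(|\nabla u+t\nabla(v-u)|)-\Phi(|\nabla u|)\big)
$$
are integrable and have nonnegative integrals. They decrease to $\sigma:\nabla(v-u)$ as $t\downarrow0$. Hence this function is integrable, with nonnegative integral. For $\eta=0$, (13) gives
$$
\int_\Omega\sigma:\nabla u\le\int_\Omega\Phi(2|\nabla g|). \tag{14}
$$
Replacing $\eta$ by $\lambda\eta$ and letting $\lambda\to\pm\infty$ gives (11).

Conversely, let $u$ be a weak solution. Let $w\in W_0^{1,1}(\Omega)^N$ satisfy $\Phi(\lambda|\nabla w|)\in L^1$ for some $\lambda>0$. For $w_n$ as in Lemma 2,
$$
\lambda'|\sigma||\nabla w_n|\le\Phi^*(|\sigma|)+\Phi(\lambda'|\nabla w_n|).
$$
By Vitali's theorem, (11) holds for $\eta=w$. This applies to $w=v-u$ whenever $v\in W$ has finite energy. Convexity then gives $E(v)\ge E(u)$.

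So weak solutions and minimizers coincide. By strict convexity, there is at most one.

**Step 2: existence.** Assume (12). If $\phi_\infty=\infty$, then $\Phi$ is superlinear. Minimizing sequences are weakly precompact in $W^{1,1}$, and weak lower semicontinuity gives a minimizer. If $\phi_\infty<\infty$, then $F(z)=\Phi(|z|)$ satisfies (3) up to a constant, and $\delta(t)=\phi_\infty-\phi(t)$. Thus (A) holds and Theorem 8 applies.

**Step 3: continuous dependence.** Let $g_n\to g$ as in the definition, with solutions $u_n,u$ and fluxes $\sigma_n,\sigma$. Put $\epsilon_n=\max|g_n-g|+1/n$ and
$$
\psi_n=\big(1-\operatorname{dist}(\cdot,\partial\Omega)/\epsilon_n\big)_+(g_n-g).
$$
Then $\nabla\psi_n$ is uniformly bounded and tends to $0$ a.e. By (14), $\int_{\{|\nabla u_n|>T\}}|\sigma_n|\le C/T$, so $(\sigma_n)$ is equi-integrable. By Step 1, we may test both equations with $u_n-u-\psi_n$. This gives
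$$
\int_\Omega(\sigma_n-\sigma):\nabla(u_n-u)=\int_\Omega(\sigma_n-\sigma):\nabla\psi_n\to0 .
$$
The map $A$ is continuous and strictly monotone. Hence every subsequence has a further subsequence along which $\nabla u_n\to\nabla u$ a.e. Along it, $\sigma_n\to\sigma$ in $L^1$ and
$$
\int\sigma_n:\nabla u_n=\int\sigma_n:\nabla(g+\psi_n)\to\int\sigma:\nabla g=\int\sigma:\nabla u .
$$
By Scheffé's lemma, $\sigma_n:\nabla u_n$ converges in $L^1$. Since $|\nabla u_n|\le1+\sigma_n:\nabla u_n/\phi(1)$, Vitali's theorem and Poincaré's inequality give $u_n\to u$ in $W^{1,1}$.

**Step 4: necessity.** Let (1) be well-posed, and suppose that $\phi(t_1)=\phi(t_2)$ with $0<t_1<t_2$. Let $f_n(0)=0$, and let $f_n$ have slopes $t_1$ and $t_2$ on alternate intervals of length $1/n$. The functions $f_n(\xi_1)e_1$ have constant flux, so they are weak solutions on the unit cube for their own boundary values. They converge uniformly, with bounded Lipschitz constants, but not in $W^{1,1}$. This is a contradiction. Hence $\phi$ is injective, and therefore strictly increasing.

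Suppose that the integral in (12) is finite. We use Finn's annulus example, as in [4, Sec. 2]. Let $\Omega=\{1<|\xi|<2\}$, with $g=0$ on the inner sphere and $g=Me_1$ on the outer sphere. By uniqueness, a weak solution has the form $U(|\xi|)$.

Testing with radial functions gives $\phi(|U'(s)|)=c\,s^{1-d}$ a.e., and necessarily $c\le\phi_\infty$. If $|U'(s)|>t$, then $\phi(t)<\phi_\infty/s$, which implies $s-1<2(1-\phi(t)/\phi_\infty)$. Therefore
$$
M\le\int_1^2|U'|\,ds\le\frac2{\phi_\infty}\int_0^\infty(\phi_\infty-\phi(t))\,dt .
$$
So for large $M$ there is neither a weak solution nor a minimizer. ∎

### 3.2 Choice of the neural network

Theorem 9 suggests parameterizing the flux by a monotone network. Let $\rho\in C^1(\mathbb R)$ satisfy $\rho'>0$. Let $n_\theta:\mathbb R\to\mathbb R$ be a multilayer perceptron with activation $\rho$, at least one hidden layer, positive weights and arbitrary biases. Set
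$$
\alpha(\theta,s)=\frac{n_\theta(\sqrt s)-n_\theta(0)}{\sqrt s}. \tag{15}
$$

**Corollary 10.** For any depth, width and parameters $\theta$ as above, problem (1) with the coefficient (15) is well-posed if and only if $\int_0^\infty(\sup\rho-\rho(t))\,dt=\infty$.

*Proof.* The flux $\phi=n_\theta-n_\theta(0)$ is strictly increasing. It is unbounded if $\sup\rho=\infty$. Otherwise, the outputs $\rho(w_it+b_i)$ of the first layer converge to $\sup\rho$. The rest of the network is a $C^1$ function of these outputs, with positive partial derivatives. Hence, for large $t$, the difference $\phi_\infty-\phi(t)$ is comparable to $\sum_i(\sup\rho-\rho(w_it+b_i))$. The claim follows from Theorem 9. ∎

Thus softplus, $\arctan$ and $t/(1+|t|)$ always give a well-posed problem in (15). The logistic function and $\tanh$ never do.

**Remark 2.** Theorem 8 also allows networks that take the position and the full or symmetric gradient as input. Let $n_\theta(\xi,z)\ge0$ be any Lipschitz network that is convex in $z$, and let $\epsilon>0$. Then
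$$
F(\xi,z)=n_\theta(\xi,z)+\epsilon\big(|z|-\log(1+|z|)\big)
$$
is strictly convex in $z$, and $\delta(t)\ge\epsilon/(1+t)$. Hence $E$ has a unique minimizer for all data of bounded variation.

## 4 Conclusion

We characterized the coefficients for which the extension system (1) is well-posed on all Lipschitz domains. The characterization rests on an existence theorem for vector-valued problems of linear growth that needs no curvature assumption.

For radial energies, conditions (A) and (4) both reduce to (2). For general energies, Appendix A shows that (4) alone is not enough. We do not have an exact criterion in that generality, and we do not know whether a counterexample with Lipschitz data exists. As in [14], the injectivity of $\mathrm{id}+u$ is not part of the existence result.

## A Counterexample

We show that the smoothness assumption in (B) cannot be dropped.

**Theorem 11.** Let $\Omega=(-1,1)^3$, $N=5$ and $\mathcal D=\nabla$. There are a convex integrand $F=F(z)$, satisfying (3) and satisfying (4) for every $e\ne0$, and data $g\in BV(\partial\Omega)^5$, such that $E$ has no minimizer in $W$.

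We identify $\mathbb R^5=\mathbb R\times\mathbb C\times\mathbb C$. A matrix $\tau$ then has entries $\tau_i^0\in\mathbb R$ and $\tau_i^1,\tau_i^2\in\mathbb C$, for $i=1,2,3$. Write $s=|\xi_3|$.

We first construct a function $u$ with a jump across $\{\xi_3=0\}$ and a divergence-free field $\sigma$. We then choose $F^*$ so that $\nabla u\in\partial F^*(\sigma)$ away from the jump. The two complex components take turns in making $F^*(\sigma)$ large as $s\to0$.

### A.1 Construction of the fields

Set $r_0=1$, $t_{-1}=t_0=0$ and $\gamma_{-1}=\gamma_0=0$. For $j\ge1$ we make three choices in turn.

First, choose $0<R_j\le r_{j-1}/2$ so small that $t_j:=2^{-j}/R_j$ satisfies
$$
(t_j-2t_{j-2})\,r_{j-1}/2\ge j+1. \tag{16}
$$
In particular $t_j\ge4$.

Second, choose a smooth curve $\gamma_j:[-1,1]\to\mathbb C$ with $|\gamma_j'|=j$ and $|\gamma_j-\gamma_{j-2}|\le R_j/2$. This is a one-dimensional Nash–Kuiper corrugation. With $a=\gamma_{j-2}'/j$, so that $|a|<1$, one can take
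$$
\gamma_j(x)=\gamma_{j-2}(0)+j\int_0^x\frac{e^{\mathrm iny}+a(y)}{1+\overline{a(y)}e^{\mathrm iny}}\,dy
$$
for large $n$. Indeed, the integrand has modulus one, and its average over the fast variable is $a(y)$.

Third, set $T_j=\gamma_j'/j$, $\kappa_j=1+\max|T_j'|$ and $r_j=R_j/(4\kappa_j)$.

Fix $k\in\{1,2\}$, and let $j$ run over $k,k+2,k+4,\dots$. We define $u^k$ and a continuous function $f_k(s)$ as follows.

- For $s\ge R_k$, let $u^k=0$ and $f_k=0$.
- For $R_j/2\le s\le R_j$, let $u^k$ be affine in $s$, from $\gamma_j(\xi_1)$ at $R_j/2$ to $\gamma_{j-2}(\xi_1)$ at $R_j$. Here $f_k$ equals an affine function $\ell_j$ of slope $-t_j$.
- For $R_{j+2}\le s\le R_j/2$, let $u^k=\gamma_j(\xi_1)$. Here $f_k$ equals an affine function $\tilde\ell_j$ of slope $-2t_j$.

By (16), $f_k$ is convex. Also $\int_0^1|f_k'|\le\sum_j2t_jR_j\le2$. Set
$$
u^0=U(\xi_3)+\mathbf 1_{\{\xi_3>0\}},\qquad U(\xi_3)=-\int_0^{\xi_3}(f_1'+f_2')(|y|)\,dy .
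$$
The functions $u^1,u^2$ extend continuously to $\bar\Omega$. For $R_{j+2}<s<R_j$ they satisfy $|\partial_1u^k|\le j$ and $|\partial_3u^k|\le1$. Since $\sum_jjR_j<\infty$, they belong to $W^{1,1}$ on $\Omega$ and on each face. Hence the trace $g$ of $u=(u^0,u^1,u^2)$ lies in $BV(\partial\Omega)^5$. Let $Z\in L^1$ be the gradient of $u$ away from $\{\xi_3=0\}$.

Let $\lambda_j(s)=s-r_{j+1}$ on $[r_{j+1},r_j]$, and let $\lambda_j$ decrease affinely to $0$ on $[r_j,R_j/2]$. With $T_j=T_j(\xi_1)$, define
$$
\sigma^0=(0,\ \xi_2\operatorname{sgn}\xi_3,\ 1-s),\qquad
\sigma^k=\begin{cases}
(T_j,\ 0,\ -\operatorname{sgn}(\xi_3)\lambda_jT_j'),& r_{j+1}<s<r_j,\\
(0,\ \xi_2\lambda_j'T_j',\ -\operatorname{sgn}(\xi_3)\lambda_jT_j'),& r_j<s<R_j/2,\\
0,&\text{otherwise}.
\end{cases}
$$
On $(r_j,R_j/2)$ we have $|\lambda_j'|\le4r_j/R_j=1/\kappa_j$. Therefore all entries of $\sigma$ have modulus at most $1$, and
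$$
|\sigma_3^k|\le R_j/2-s\qquad\text{for }r_{j+1}<s<R_j/2. \tag{17}
$$
The divergence of $\sigma$ vanishes in each layer. Its third column is continuous, also across $\{\xi_3=0\}$. Hence $\operatorname{div}\sigma=0$ in $\Omega$.

### A.2 Construction of the integrand

Let $P_k(\tau)$ be the supremum of $0$ and of the convex functions
$$
j|\tau_1^k|+|\tau_3^k|+\ell_j(1-\tau_3^0),\qquad j|\tau_1^k|+\tilde\ell_j(1-\tau_3^0),\qquad j=k,k+2,\dots \tag{18}
$$
Since $t_j/j\to\infty$ by (16), $P_k$ is finite for $\tau_3^0<1$.

**Lemma 12.** Let $\xi$ lie in none of the interfaces above, with $R_{j+2}<s<R_j$ and $j\equiv k\pmod 2$. Let $\tau$ be obtained from $\sigma(\xi)$ by replacing $\sigma_3^0=1-s$ with $1-s'$. If $s'$ is close to $s$, then
$$
P_k(\tau)=j|\sigma_1^k|+f_k(s').
$$
For $s>R_k$, the corresponding value is $0$.

*Proof.* If $\sigma^k=0$, both claims follow from the convexity of $f_k$. Otherwise $r_{j+1}<s'<R_j/2$, and the term containing $\tilde\ell_j$ has the claimed value. We compare it with the terms of index $i$.

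For $i\le j$, the term containing $\tilde\ell_i$ is not larger, since $\tilde\ell_i\le f_k$. By (17) and $t_j\ge4$, also
$$
\ell_i(s')\le\ell_j(s')=f_k(s')-t_j(R_j/2-s')\le f_k(s')-|\sigma_3^k| .
$$

For $i\ge j+2$ we have $s'-R_i\ge r_{i-1}/2$. Both $\ell_i$ and $\tilde\ell_i$ lie below $f_k$ and have slope at most $-t_i$, whereas $f_k'\ge-2t_{i-2}$ to the right of $R_i$. By (16), both are at most $f_k(s')-i-1$ at $s'$. Since $i|\sigma_1^k|+|\sigma_3^k|\le i+1$, these terms are not larger either. ∎

At $\tau=\sigma(\xi)$, the first term in (18) is therefore active for $R_j/2<s<R_j$. There $\sigma^k=0$, $|\partial_1u^k|\le j$ and $|\partial_3u^k|\le1$. The second term is active for $R_{j+2}<s<R_j/2$. There $\nabla u^k=(jT_j,0,0)$ and $\sigma_1^k\in\{0,T_j\}$. For $s>R_k$ the term $0$ is active, and $\nabla u^k=0$. Adding subgradients of the active terms for $k=1,2$ gives
$$
Z\in\partial(P_1+P_2)(\sigma)\quad\text{a.e.}
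$$

Let $q(\tau)$ be the maximum of $|\tau_3^0|$ and half the moduli of the other entries. This is a norm. Define
$$
\beta(\tau)=-1+\sum_{j\ge1}\Big(1-\frac{1-q(\tau)}{r_j}\Big)_+,\qquad P=\max\{P_1+P_2,\ \beta\},\qquad F=P^*.
$$
The function $P$ is nonnegative, convex and lower semicontinuous, and it is finite exactly on $\{q<1\}$. Hence $F^*=P$, the recession function $F^\infty$ is the dual norm of $q$, and $F$ satisfies (3) up to a constant.

Each sublevel set of $P$ is a compact subset of $\{q<1\}$. It follows that for every $e\ne0$,
$$
tF^\infty(e)-F(te)=\inf_{q(\tau)<1}\big[P(\tau)+t\,(F^\infty(e)-\tau:e)\big]\to\infty\quad\text{as }t\to\infty .
$$
This is (4).

Let $n(s)$ be the number of $j\ge1$ with $r_j>s$. Since $q(\sigma)\le\max\{\frac12,1-s\}$ and $r_j<\frac12$ for $j\ge1$, we have $\beta(\sigma)\le n(s)-1$. Lemma 12 gives $(P_1+P_2)(\sigma)\ge n(s)$. Thus $P=P_1+P_2$ near $\sigma(\xi)$ for a.e. $\xi$. We conclude that, almost everywhere,
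$$
Z\in\partial P(\sigma),\qquad\frac{\partial P}{\partial\tau_3^0}(\sigma)=U'(\xi_3). \tag{19}
$$

### A.3 Proof by contradiction

*Proof of Theorem 11.* Let $G(\xi,z)=F(z)+P(\sigma(\xi))-\sigma(\xi):z\ge0$. By (19), $G(\xi,Z)=0$ a.e., and in particular $P(\sigma)\in L^1$. Since $\operatorname{div}\sigma=0$, the functionals $\int G(\xi,\nabla v)$ and $E(v)$ differ by a constant on $W$.

Define $u_\epsilon\in W^{1,1}(\Omega)^5$ by replacing the unit jump of $u^0$ with a linear transition on $\{0<\xi_3<\epsilon\}$. The function $F$ is $1$-Lipschitz in the entry $z_3^0$, and $\sigma_3^0=1-s$. So $G(\xi,\nabla u_\epsilon)\le s/\epsilon\le1$ in this layer, and $G(\xi,\nabla u_\epsilon)=0$ elsewhere. The traces of $u_\epsilon$ converge to $g$ in $L^1(\partial\Omega)$. Correcting them by Lemma 1(i), we obtain
$$
\inf_{v\in W}\int_\Omega G(\xi,\nabla v)\,d\xi=0 .
$$

Suppose that $v\in W$ minimizes $E$. Then $G(\xi,\nabla v)=0$ a.e., that is, $\nabla v\in\partial P(\sigma)$. By (19), $\partial_3v^0=U'(\xi_3)$. So $v^0$ increases by $U(1)-U(-1)$ along almost every vertical segment through the cube. The boundary data require an increase of $U(1)-U(-1)+1$, a contradiction. ∎
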